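\documentclass[conference,twocolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\RS}{\mcf{R}_{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Bounds on the Authentication Capacity Region of Noisy Channels with a Real-Time Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the adversary's channel is less noisy than the receiver's, the inner bound of Perazzone, Graves, Yu and Blum spends two key bits per bit of authentication exponent.
Their adversary hears the whole transmission before replacing it.
We ask how far the bound can be improved when he must instead replace the whole block in real time.
If he acts with zero delay and his channel is less noisy, it cannot be improved at all.
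If he observes the input without noise but one symbol late, it is the entire capacity region if and only if the strong data processing constant of the main channel is at most $1/2$.
Above this threshold, our general improvement is at small positive message rates; for erasure main channels we find the whole region.
Finally, for two binary symmetric channels of which the adversary's is noisier, zero delay multiplies the largest key saving by at most two.
The factor two is approached, at small message rates, as the channels become close.
\end{abstract}

\section{Introduction}
A shared secret key lets a receiver detect forgeries regardless of the forger's computing power, and the basic question is how much key this takes.
Simmons~\cite{simmons} showed that on a noiseless channel a key of $n\kappa$ bits leaves the forger a success probability of at least $2^{-n\kappa/2}$.
Maurer~\cite{maurer} derived bounds of this kind from hypothesis testing.
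Naor, Segev and Smith~\cite{nss} proved that interaction does not lower the price of two key bits per bit of security.

Noise can lower it, as shown by Lai et al.~\cite{lai} and by Gungor and Koksal~\cite{gungor}.
Perazzone et al.~\cite{pgyb} gave an inner bound on the achievable triples of message rate $r$, average type I error exponent $\alpha$ and key rate $\kappa$.
The bound was enlarged in~\cite{part1}, and the exact region for a different, ``typical'' measure was found in~\cite{part2}.
In~\cite{pgyb,part1,part2}, the key saving $2\alpha-\kappa$ comes from hiding information from the adversary, who hears the entire block before he sends his first symbol.

An adversary whose signal must occupy the sender's own time slots cannot wait that long.
Timing is a known source of security in distance bounding~\cite{brands,hancke} and in delayed key disclosure~\cite{tesla}.
Causal adversaries have also been studied for jamming~\cite{dey} and for keyless authentication~\cite{bakshi}, where the quantity of interest is the message rate.
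We know of no earlier bounds on the trade-off between $\alpha$ and $\kappa$ under such a constraint.

We keep the channel, codes and error measure of~\cite{pgyb}, and require only that the $i$th forged symbol be based on the first $i-d$ observations.
There are three results.
The first is an outer bound for every delay $d\geq0$.
When the adversary's channel is less noisy, it shows that the inner bound of~\cite{pgyb} is tight already at $d=0$.
The second is a threshold for a noiseless observer with $d=1$: the bound can be improved exactly when the strong data processing constant of the main channel exceeds $1/2$.
Simmons' price can therefore be beaten with no secrecy at all.
The third is a code for $d=0$ that enlarges the largest key saving of~\cite{pgyb} whenever that saving lies strictly between zero and the channel capacity.
Over pairs of binary symmetric channels with a noisier adversary, the supremum of the improvement factor is exactly two.

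The outer bound also applies to the unrestricted adversary of~\cite{pgyb}, while the new codes need the delay constraint.
The code that reaches the threshold and the code for $d=0$ are shown to work only at small positive message rates.
We do not know whether the threshold is the same at every fixed message rate.

\section{Notation, Model, and Metrics}

\subsection{Notation}
All alphabets are finite, logarithms are to base two, and $h$ is the binary entropy function.
We write $\mcf{P}(\mcf{Y}|\mcf{X})$ for the channels from $\mcf{X}$ to $\mcf{Y}$, $t^{\otimes n}$ for $n$ memoryless uses of $t$, and $1$ for a noiseless channel.
For a sequence of length $n$, $X^i=(X_1,\dots,X_i)$; this is empty for $i\leq0$ and equals $X^n$ for $i\geq n$.
We put $|a|^+=\max(a,0)$ and $0^0=1$.

\subsection{Model}
We use the adversarial substitution channel DM-ASC$(t,q,1)$ of~\cite{pgyb}.
Alice holds a uniform message $M\in\mcf{M}$ and shares an independent uniform key $K\in\mcf{K}$ with Bob.
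A code consists of an encoder $f\in\mcf{P}(\mcf{X}^n|\mcf{M},\mcf{K})$ and a decoder $\varphi\in\mcf{P}(\mcf{M}\cup\{\mathbf{!}\}|\mcf{Y}^n,\mcf{K})$.
The decoder's output is $\hat M$, with $\mathbf{!}$ denoting rejection.

The adversary, Gr{\'i}ma, knows the code and observes Alice's input through $q^{\otimes n}$ as $Z^n$.
He controls a switch which, as in~\cite{pgyb}, stays in one position for the whole block.
If it is open, Bob observes Alice's input through $t^{\otimes n}$.
If it is closed, Bob receives a sequence drawn from Gr{\'i}ma's attack $\psi\in\mcf{P}(\mcf{Y}^n|\mcf{Z}^n)$.
The capacity of $t$ is $C$, and we assume $C>0$.

\begin{define}
An attack has \emph{delay} $d$ if it factors as
\[
\psi(y^n|z^n)=\prod_{i=1}^n\psi_i(y_i|y^{i-1},z^{i-d}).
\]
\end{define}
With $d=0$, Gr{\'i}ma may react to the current symbol.
With $d=1$, he must commit to each symbol just before he hears it.

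\subsection{Performance Metrics}
The message error $\varepsilon$ is $\Pr(\hat M\neq M)$ with the switch open.
The average type I error $\omega$ is $\Pr(\hat M\notin\{M,\mathbf{!}\})$ with the switch closed, maximized over the permitted attacks.

\begin{define}
A triple $(r,\alpha,\kappa)$ with $r>0$ and $\alpha,\kappa\geq0$ is \emph{achievable} if there are codes of block-lengths $n=1,2,\dots$ with $\varepsilon\to0$ and
\[
\abs{\mcf{M}}\geq2^{nr-o(n)},\quad \omega\leq2^{-n\alpha+o(n)},\quad \abs{\mcf{K}}\leq2^{n\kappa+o(n)}.
\]
The set of achievable triples is $\mcf{C}_A(t,q)$ when all attacks are permitted, and $\mcf{C}_d(t,q)$ when only attacks of delay $d$ are.
The suprema of $2\alpha-\kappa$ over these sets are the \emph{key savings} $G_A$ and $G_d$.
\end{define}
We exclude $r=0$ because a code with one message cannot be attacked.
Apart from this, $\mcf{C}_A$ is the region studied in~\cite{pgyb}.
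Clearly $\mcf{C}_A\subseteq\mcf{C}_0\subseteq\mcf{C}_1\subseteq\cdots$, and each set is closed relative to $r>0$.

\section{Background}

\subsection{Simmons' Strategy}
Theorem~5 of~\cite{pgyb} extends Simmons' construction: if $(r,\alpha,\kappa)\in\mcf{C}_A$ and $0\leq\beta<r$, then $(r-\beta,\alpha+\beta,\kappa+2\beta)\in\mcf{C}_A$.
Applied to an ordinary channel code, it gives, for every $q$,
\begin{equation}\label{eq:RS}
\RS:=\{(r,\alpha,\kappa): r+\alpha\leq C,\ 2\alpha\leq\kappa\}\subseteq\mcf{C}_A(t,q).
\end{equation}
Here and below, $r>0$ and $\alpha,\kappa\geq0$ are understood.

\subsection{Perazzone et al.'s Bound}
Let $U-X-(Y,Z)$ be a Markov chain in which $Y$ and $Z$ are the outputs of $t$ and $q$, and let $W$ be a function of $U$.
For $\nu\in\mcf{P}(\mcf{Z}|\mcf{U})$, with output $\tilde Z$ on input $U$, put
\begin{multline*}
\mathsf{L}(\nu)=D(\nu\|p_{Z|U}|p_U)+\Big|I(U;Y|W)-I(U;\tilde Z|W)\\
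+\big|I(W;Y)-I(W;\tilde Z)\big|^+\Big|^+ .
\end{multline*}
Theorem~6 of~\cite{pgyb} states that $(r,\alpha,\kappa)\in\mcf{C}_A$ whenever $r+\alpha\leq I(U;Y)$, $\alpha\leq\kappa$ and
\begin{equation}\label{eq:ib}
2\alpha-\kappa\leq\min\Big\{I(U;Y|W),\ \min_\nu\mathsf{L}(\nu)\Big\}.
\end{equation}
Let $L^*\leq C$ be the supremum of the right side over $(W,U,X)$.
It is the largest key saving that the bound provides.

The code behind~\eqref{eq:ib} follows Lai et al.~\cite{lai} in sending the key to Bob secretly.
We will use it as a component.

\begin{lemma}[{\cite[Appendices C and F]{pgyb}}]\label{lem:hide}
For $0<S<L^*$ there are stochastic codes of length $n$ that carry a string $s$ of $\lfloor nS\rfloor$ bits over $t$ with vanishing maximal error and satisfy
\[
\sum_{z^n}\max_s p(z^n|s)\leq2^{o(n)} .
\]
\end{lemma}
To obtain this form, take their code with a key rate between $S$ and $L^*$, and regard its message as private randomness.
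Their decoder recovers the key from $y^n$ alone, and their type I analysis gives $\sum_{z^n}\max_kp(z^n,k)\leq2^{o(n)}/\abs{\mcf{K}}$.
Now keep the $2^{\lfloor nS\rfloor}$ keys of smallest error.

\subsection{Strong Data Processing}
For a channel $\nu\in\mcf{P}(\mcf{Z}|\mcf{X})$, let $\eta(t|\nu)$ be the least $\eta\in[0,\infty]$ such that
\[
I(U;Y)\leq\eta\, I(U;Z)
\]
for every chain $U-X-(Y,Z)$ in which $Y$ and $Z$ are the outputs of $t$ and $\nu$.
The channel $\nu$ is \emph{less noisy} than $t$ if $\eta(t|\nu)\leq1$~\cite{km}.
When $q$ is less noisy than $t$, we have $\mathsf{L}(p_{Z|U})=0$, so the bound of~\cite{pgyb} is exactly $\RS$.

The number $\eta(t):=\eta(t|1)$ is the strong data processing constant of $t$~\cite{ag,pw}.
It is $(1-2\lambda)^2$ for the binary symmetric channel BSC$(\lambda)$, and $1-\lambda$ for an erasure channel with erasure probability $\lambda$.
With $B(t)=\min_{x,x'}\sum_y\sqrt{t(y|x)t(y|x')}$, Ordentlich and Polyanskiy~\cite[Eq.~(2)]{op} show that
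\begin{equation}\label{eq:op}
1-B(t)\leq\eta(t)\leq1-B(t)^2 .
\end{equation}

\section{Authentication Capacity Region}
We begin with the outer bound, which holds for arbitrary stochastic encoders and decoders.

\begin{theorem}\label{thm:outer}
Let $d\geq0$ and $(r,\alpha,\kappa)\in\mcf{C}_d(t,q)$.
Then $r+\alpha\leq C$.
Moreover, for every $\nu\in\mcf{P}(\mcf{Z}|\mcf{X})$ that is less noisy than $t$,
\begin{equation}\label{eq:outer}
\alpha\leq\Delta(\nu)+\max\Big\{\tfrac12,\ 1-\big(1-\eta(t|\nu)\big)^d\Big\}\,\kappa ,
\end{equation}
where $\Delta(\nu)=\max_xD(\nu(\cdot|x)\|q(\cdot|x))$.
In particular, $\mcf{C}_d(t,q)=\RS$ if $q$ is less noisy than $t$ and $(1-\eta(t|q))^d\geq1/2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

The last condition always holds at $d=0$, so a less noisy adversary loses nothing by giving up all look-ahead.

The proof compares two independent encodings under the same key, one heard by Gr{\'i}ma and one that he must forge.
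He pays for key information that the forged copy shows to Bob before he has heard it in the true copy.
By symmetry, each copy comes first equally often, apart from ties.
With $d=1$ he loses the ties, but only a fraction $\eta$ of the tied information can reach Bob before he catches up.
Ties can therefore help Alice only if $\eta>1/2$.
The next codes create ties on purpose.

\begin{theorem}\label{thm:late}
Let $d\geq1$ and let $q$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $X$ be uniform on a subset of $\mcf{X}^d$, and let $Y$ be the output of $t^{\otimes d}$ on input $X$. For $0<s<1$,
\[
\Big((1-s)C,\ \tfrac sdI(X;Y),\ \tfrac sdH(X)\Big)\in\mcf{C}_d(t,q).
\]
\item[(b)] Let $X,X'\in\mcf{X}^d$ be nonconstant and conditionally i.i.d.\ given a finite random variable $V$. Let $Y'$ be the output of $t^{\otimes d}$ on input $X'$. If
\begin{equation}\label{eq:rho}
0<\rho<1-\frac{H(X|Y')}{H(X,X')},
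\end{equation}
then $(r,\rho\kappa,\kappa)\in\mcf{C}_d(t,q)$ for some $r>0$ and $\kappa>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The constructions and their analyses are in Appendix~\ref{app:late}.
\end{IEEEproof}

In part (a), Alice simply sends the key uncoded.
In part (b), the tags of different messages are correlated, and each tag is sent first uncoded and then reliably.
Weakly correlated tags reach the threshold in Theorem~\ref{thm:outer} for every main channel, which gives our main result.

\begin{theorem}\label{thm:threshold}
For every channel $t$ with $C>0$,
\[
\mcf{C}_1(t,1)=\RS\quad\text{if and only if}\quad\eta(t)\leq\tfrac12 .
\]
For general $d\geq1$, the region $\mcf{C}_d(t,1)$ equals $\RS$ if $(1-\eta(t))^d\geq1/2$, and is strictly larger if $(1-\eta(t))^d<1/4$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:threshold}.
\end{IEEEproof}

On a very noisy main channel, Simmons' price thus survives a delay of order $1/\eta(t)$ symbols and no more.

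We now return to $d=0$ and to channels that offer some secrecy.
Here the loss of look-ahead does matter.

\begin{theorem}\label{thm:zero}
Suppose $L^*>0$, and let $\gamma=L^*/C$. Then
\begin{equation}\label{eq:zero}
G_0\geq\frac{2L^*}{1+\sqrt{\gamma(2-\gamma)}} .
\end{equation}
The right side exceeds $L^*$ whenever $L^*<C$.
\end{theorem}
\begin{IEEEproof}
The construction and its analysis are in Appendix~\ref{app:zero}.
\end{IEEEproof}

Alice hides a message-dependent set of key bits and then discloses the others in a message-dependent order.
Gr{\'i}ma must guess the bits that his own message hides, because they are due first.
He must also guess the bits that Alice's message hides, because he never hears them.
The two sets are nearly disjoint when $\gamma$ is small, so the same secrecy is used twice.
The codes approaching~\eqref{eq:zero} have positive message rates that tend to zero.

\section{Examples}

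\subsection{Erasure Channel Analysis}
For erasure main channels and a noiseless observer, the coefficient in~\eqref{eq:outer} is exact at every delay.

\begin{cor}
Let $t$ be an erasure channel with erasure probability $\lambda<1$. Then
\[
\mcf{C}_1(t,1)=\big\{r+\alpha\leq C,\ \alpha\leq\max\{\tfrac12,1-\lambda\}\kappa\big\}.
\]
For every $d\geq0$ and $0<r<C$, the largest ratio $\alpha/\kappa$ with $\kappa>0$ and $(r,\alpha,\kappa)\in\mcf{C}_d(t,1)$ is $\max\{\tfrac12,1-\lambda^d\}$.
\end{cor}
\begin{IEEEproof}
Theorem~\ref{thm:outer} with $\nu=1$ gives the converse, and~\eqref{eq:RS} gives the ratio $1/2$.
For $d\geq1$, let $X$ in Theorem~\ref{thm:late}(a) be a uniform letter repeated $d$ times, so that $I(X;Y)=(1-\lambda^d)H(X)$.
Take $s=1-r/C$.
When $d=1$ we have $I(X;Y)=C$, and the choice $s=\alpha/C$ covers every triple with $r+\alpha\leq C$ and $0<\alpha\leq(1-\lambda)\kappa$.
\end{IEEEproof}

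\subsection{BSC Analysis}
Let $t$ be BSC$(\lambda_t)$ with $\lambda_t<1/2$.
By Theorem~\ref{thm:threshold},
\[
\mcf{C}_1(t,1)=\RS\iff\lambda_t\geq\tfrac12\big(1-2^{-1/2}\big)\approx0.146 .
\]
When Gr{\'i}ma has a noisier BSC and zero delay, the two bounds determine the largest possible improvement factor.

\begin{cor}\label{cor:bsc}
Let $t$ and $q$ be BSC$(\lambda_t)$ and BSC$(\lambda_q)$ with $0<\lambda_t<\lambda_q<1/2$.
Let $D=D(\lambda_t\|\lambda_q)$ be the binary divergence and $\gamma=D/C$.
Then $G_A=L^*=D$ and
\[
\frac{2D}{1+\sqrt{\gamma(2-\gamma)}}\leq G_0\leq2D .
\]
Hence $1<G_0/G_A\leq2$, and $G_0/G_A\to2$ as $\lambda_q\downarrow\lambda_t$.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:bsc}.
\end{IEEEproof}
The value of $G_A$ serves as a baseline.
It shows that no code secure against the unrestricted adversary, including those of~\cite{part1}, matches the saving in Theorem~\ref{thm:zero}.

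\subsection{BSC Examples}
The example in~\cite{pgyb} has $\lambda_t=0.1$ and $\lambda_q=0.15$.
There $G_A\approx0.0157$, while $0.0253\leq G_0\leq0.0315$.
Removing look-ahead raises the key saving by at least $61\%$.

Next take a noiseless observer with $d=1$.
Theorem~\ref{thm:late}(a) gives $\alpha/\kappa=1-h(\lambda_t)$ along the whole line $r+\alpha=C$.
At $\lambda_t=0.01$ this is about $0.919$, against $1/2$ in~\cite{pgyb} and an upper bound of $0.9604$.
However, it exceeds $1/2$ only for $\lambda_t$ below about $0.110$, and we use correlated tags from there to the threshold.
For uniform bits $X,X'$ that differ with probability $a\leq1/2$, the right side of~\eqref{eq:rho} is
\[
1-\frac{h\big(a(1-\lambda_t)+(1-a)\lambda_t\big)}{1+h(a)} .
\]
At $\lambda_t=0.12$ this is about $0.471$ for $a=0$ and $0.514$ for $a=0.1$.

\begin{thebibliography}{18}
\bibitem{simmons} G.~J. Simmons, ``Authentication theory/coding theory,'' in \emph{Proc. CRYPTO}, 1984, pp. 411--431.
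\bibitem{maurer} U.~M. Maurer, ``Authentication theory and hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp. 1350--1356, 2000.
\bibitem{nss} M.~Naor, G.~Segev, and A.~Smith, ``Tight bounds for unconditional authentication protocols in the manual channel and shared key models,'' in \emph{Proc. CRYPTO}, 2006.
\bibitem{lai} L.~Lai, H.~El~Gamal, and H.~V. Poor, ``Authentication over noisy channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~2, pp. 906--916, 2009.
\bibitem{gungor} O.~Gungor and C.~E. Koksal, ``On the basic limits of RF-fingerprint-based authentication,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~8, pp. 4523--4543, 2016.
\bibitem{pgyb} J.~Perazzone, E.~Graves, P.~Yu, and R.~Blum, ``Inner bound for the capacity region of noisy channels with an authentication requirement,'' in \emph{Proc. IEEE ISIT}, 2018, pp. 126--130; arXiv:1801.03920.
\bibitem{part1} J.~Perazzone, E.~Graves, P.~Yu, and R.~Blum, ``Secret key authentication capacity region, Part I: average authentication rate,'' arXiv:2001.01668, 2020.
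\bibitem{part2} E.~Graves, J.~Perazzone, P.~Yu, and R.~Blum, ``Secret key authentication capacity region, Part II: typical authentication rate,'' arXiv:2001.01667, 2020.
\bibitem{brands} S.~Brands and D.~Chaum, ``Distance-bounding protocols,'' in \emph{Proc. EUROCRYPT}, 1993.
\bibitem{hancke} G.~P. Hancke and M.~G. Kuhn, ``An RFID distance bounding protocol,'' in \emph{Proc. SecureComm}, 2005.
\bibitem{tesla} A.~Perrig, R.~Canetti, J.~D. Tygar, and D.~Song, ``Efficient authentication and signing of multicast streams over lossy channels,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2000.
\bibitem{dey} B.~K. Dey, S.~Jaggi, M.~Langberg, and A.~D. Sarwate, ``A bit of delay is sufficient and stochastic encoding is necessary to overcome online adversarial erasures,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{bakshi} M.~Bakshi, V.~M. Prabhakaran, B.~K. Dey, and O.~Kosut, ``Authentication over arbitrarily varying channels with causal adversaries,'' arXiv:2608.28939, 2026.
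\bibitem{km} J.~K{\"o}rner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977, pp. 411--423.
\bibitem{ag} R.~Ahlswede and P.~G{\'a}cs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, pp. 925--939, 1976.
\bibitem{pw} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp. 211--249.
\bibitem{op} O.~Ordentlich and Y.~Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' arXiv:2010.01987, 2020.
\bibitem{massey} J.~L. Massey and P.~C. Massey, ``Conservation of mutual and directed information,'' in \emph{Proc. IEEE ISIT}, 2005.
\end{thebibliography}

\onecolumn
\appendix

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
The first step bounds how quickly information that is visible through $\nu$ can become visible through $t$.
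The recursion adapts the one used by Polyanskiy and Wu~\cite{pw} to bound $\eta(t^{\otimes n})$.

\begin{lemma}\label{lem:lag}
Let $\eta=\eta(t|\nu)\leq1$ and $\theta=1-\eta$.
Suppose that, given $(U,W,X^m)$, the sequences $Y^m$ and $Z^m$ are independent outputs of $t^{\otimes m}$ and $\nu^{\otimes m}$ on input $X^m$. Then
\[
I(U;Y^m|W)\leq\sum_{j=1}^m\big(1-\theta^{m-j+1}\big)\,I(U;Z_j|Z^{j-1},W)\leq I(U;Z^m|W).
\]
\end{lemma}
\begin{IEEEproof}
The second inequality is the chain rule.
We prove the first by induction on $m$, for all $(U,W)$ at once; the case $m=0$ is trivial.
Conditioned on $(W,Y^{m-1})$, we have the chain $U-X_m-(Y_m,Z_m)$.
Hence $I(U;Y_m|Y^{m-1},W)\leq\eta I(U;Z_m|Y^{m-1},W)$, which gives
\[
I(U;Y^m|W)\leq\theta\,I(U;Y^{m-1}|W)+\eta\,I(U;Y^{m-1},Z_m|W).
\]
The induction hypothesis, with $(W,Z_m)$ in place of $W$, shows that $I(U;Y^{m-1},Z_m|W)\leq I(U;Z^m|W)$.
Apply the hypothesis to the first term as well.
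The coefficient of $I(U;Z_j|Z^{j-1},W)$ is then $\theta(1-\theta^{m-j})+\eta=1-\theta^{m-j+1}$.
\end{IEEEproof}

\subsubsection{The attack}
Fix a code, an integer $d$ of either sign, and any $\nu\in\mcf{P}(\mcf{Z}|\mcf{X})$ with $\Delta(\nu)<\infty$.
Define a law $Q$ as follows.
The key $K$ is uniform.
Given $K$, the tuples $(M,X^n,Y^n,Z^n)$ and $(M',X'^n,Y'^n,Z'^n)$ are independent and identically distributed.
In each, the message is uniform, the input is drawn from $f$, and the two outputs are drawn independently from $t^{\otimes n}$ and $\nu^{\otimes n}$.
Finally, $\hat M$ is drawn from $\varphi(\cdot|Y'^n,K)$.
All information quantities below refer to $Q$.

Gr{\'i}ma uses the attack of delay $d$ given by
\[
\psi_i(y_i|y^{i-1},z^{i-d})=Q\big(Y'_i=y_i\,\big|\,Y'^{i-1}=y^{i-1},\,Z^{i-d}=z^{i-d}\big),
\]
defined arbitrarily where the condition has probability zero.
Let $P$ be the law of $(K,M,X^n,Z^n,Y'^n,\hat M)$ when this attack is run on the actual channel $q$, with $Y'^n$ denoting the forgery.
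On these variables, $P$ and $Q$ differ only in the kernels that generate $Z^n$ and $Y'^n$. Therefore
\[
D(Q\|P)\leq n\Delta(\nu)+A_d,\qquad A_d:=\sum_{i=1}^nH(Y'_i|Y'^{i-1},Z^{i-d})-H(Y'^n|K).
\]
The event $\hat M\notin\{M,\mathbf{!}\}$ contains the event $\hat M=M'\neq M$, so its $Q$-probability is at least $1-\varepsilon-\abs{\mcf{M}}^{-1}$.
Its $P$-probability is at most $\omega$, provided that attacks of delay $d$ are permitted.
As in~\cite{maurer}, data processing for the indicator of this event yields
\begin{equation}\label{eq:attack}
\big(1-\varepsilon-\abs{\mcf{M}}^{-1}\big)\log\frac1\omega\leq n\Delta(\nu)+A_d+1 .
\end{equation}
Since $r>0$, the factor on the left tends to one along any sequence of codes achieving $(r,\alpha,\kappa)$.

\subsubsection{The rate bound}
An attack of delay $n$ ignores $Z^n$, so it is always permitted.
Use it with $\nu=q$, for which $\Delta(\nu)=0$.
By Fano's inequality,
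\[
A_n=I(K;Y'^n)=I(K,M';Y'^n)-I(M';Y'^n|K)\leq nC-(1-\varepsilon)\log\abs{\mcf{M}}+1 .
\]
With~\eqref{eq:attack}, this gives $r+\alpha\leq C$.

\subsubsection{The key bound}
Now let $d\geq0$, let $\nu$ be less noisy than $t$, and put $\theta=1-\eta(t|\nu)$ and $c=\max\{1/2,1-\theta^d\}$.
Place $Y'_i$ at time $i$ and $Z_i$ at time $i+d-\frac12$.
The chain rule in this order, as in the conservation law for directed information~\cite{massey}, reads
\[
H(Y'^n,Z^n)=\sum_{i=1}^nH(Y'_i|Y'^{i-1},Z^{i-d})+\sum_{i=1}^nH(Z_i|Z^{i-1},Y'^{i+d-1}).
\]
Because $H(Y'^n|K)=H(Y'^n|K,Z^n)$, it follows that
\begin{equation}\label{eq:split}
A_d=I(K;Y'^n|Z^n)+\sum_{i=1}^nI(Z_i;Y'^{i+d-1}|Z^{i-1}).
\end{equation}

Define
\[
\mu_{ij}=I(Z_i;Z'_j|Z^{i-1},Z'^{j-1}),\qquad w(s)=1-\theta^{|d+s|^+}.
\]
The $\mu_{ij}$ are nonnegative and sum to $I(Z^n;Z'^n)$.
Exchanging the two copies shows that $\mu_{ij}=\mu_{ji}$.

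Apply Lemma~\ref{lem:lag} to the primed copy.
With $(U,W)=(K,Z^n)$, it bounds the first term of~\eqref{eq:split} by $I(K;Z'^n|Z^n)$.
With $(U,W)=(Z_i,Z^{i-1})$ and $m=\min\{i+d-1,n\}$, it bounds the $i$th summand by $\sum_jw(i-j)\mu_{ij}$.
By the symmetry of $\mu$,
\[
A_d\leq I(K;Z'^n|Z^n)+\sum_{i,j}\frac{w(i-j)+w(j-i)}2\,\mu_{ij}.
\]
If $|s|\geq d$, one of $w(s)$ and $w(-s)$ is zero, so their mean is at most $1/2$.
If $|s|<d$, their mean is $1-(\theta^{d+s}+\theta^{d-s})/2\leq1-\theta^d$.
In both cases it is at most $c$.

Finally, symmetry and the chain $Z^n-K-Z'^n$ give $I(K;Z^n)=I(K;Z'^n)=I(Z^n;Z'^n)+I(K;Z'^n|Z^n)$.
Since $2c\geq1$,
\[
A_d\leq c\big[\,2I(K;Z'^n|Z^n)+I(Z^n;Z'^n)\big]=c\,I(K;Z^n,Z'^n)\leq c\log\abs{\mcf{K}} .
\]
Substituting in~\eqref{eq:attack} proves~\eqref{eq:outer}.
The last assertion of the theorem follows from the choice $\nu=q$ and~\eqref{eq:RS}.
\hfill\IEEEQED

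\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
Both statements of equality follow from Theorem~\ref{thm:outer}.

Suppose that $\eta(t)>1/2$.
We use the fact, going back to~\cite{ag}, that $\eta(t)$ is approached by small perturbations of an input law.
Delete the outputs that never occur, and write $tp(y)=\sum_xt(y|x)p(x)$.
Some chain $U-X-Y$ has $I(U;Y)>\frac12I(U;X)$.
This says that $F(p)=H(tp)-\frac12H(p)$ violates Jensen's inequality for convex functions.
As $F$ is continuous on the simplex and smooth in its interior, its second derivative is negative at some strictly positive $p$ in some direction $v$ with $\sum_xv(x)=0$.
After scaling $v$, this means
\[
\sum_x\frac{v(x)^2}{p(x)}=1,\qquad b:=\sum_y\frac{tv(y)^2}{tp(y)}>\frac12 .
\]

Let $V$ be uniform on $\{-1,1\}$.
For small $\xi>0$, let $X$ and $X'$ be conditionally i.i.d.\ with law $p+V\sqrt\xi\,v$. Then
\[
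p_{XX'}(x,x')=p(x)p(x')+\xi\,v(x)v(x'),\qquad p_{XY'}(x,y)=p(x)\,tp(y)+\xi\,v(x)\,tv(y).
\]
Taylor expansion gives $I(X;X')=\xi^2/(2\ln2)+O(\xi^3)$ and $I(X;Y')=b\,\xi^2/(2\ln2)+O(\xi^3)$.
Since $H(X)=H(X')$, for small $\xi$ we get
\[
H(X,X')-2H(X|Y')=2I(X;Y')-I(X;X')>0 .
\]
Thus some $\rho>1/2$ satisfies~\eqref{eq:rho}, and Theorem~\ref{thm:late}(b) gives a point of $\mcf{C}_1(t,1)$ outside $\RS$.

The same argument, applied to $t^{\otimes d}$, shows that $\mcf{C}_d(t,1)\neq\RS$ whenever $\eta(t^{\otimes d})>1/2$.
Since $B(t^{\otimes d})=B(t)^d$, the two sides of~\eqref{eq:op} give
\[
\eta(t^{\otimes d})\geq1-B(t)^d\geq1-(1-\eta(t))^{d/2}.
\]
This exceeds $1/2$ when $(1-\eta(t))^d<1/4$.
\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:bsc}}\label{app:bsc}
Theorem~\ref{thm:outer} with $\nu=t$ and $d=0$ gives $\alpha\leq D+\kappa/2$, so $G_0\leq2D$.

For the unrestricted adversary, use~\eqref{eq:attack} twice.
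The choice $\nu=q$, $d=n$ is the impersonation attack and gives $n\alpha\leq I(K;Y^n)+o(n)$.
The choice $\nu=t$, $d=-n$ is the substitution attack and gives $n\alpha\leq nD+I(K;Y'^n|Y^n)+o(n)$, because $(K,Z^n,Y'^n)$ then has the law of $(K,Y^n,Y'^n)$.
Adding the two yields $2\alpha\leq D+\kappa$.
Hence $L^*\leq G_A\leq D$.

To see that $L^*\geq D$, take $W$ constant and $U=X$ uniform.
Then $I(U;Y|W)=C=D(\lambda_t\|\frac12)>D$.
Given $\nu$, put $\lambda=\Pr(\tilde Z\neq X)$.
For $s\in[0,1]$, the inequalities $|a|^+\geq sa$, $I(X;\tilde Z)\leq1-H(\tilde Z|X)$ and $H(\tilde Z|X)\leq h(\lambda)$ give
\[
\mathsf{L}(\nu)\geq-(1-s)h(\lambda)-s\,h(\lambda_t)-\lambda\log\lambda_q-(1-\lambda)\log(1-\lambda_q).
\]
Choose $1-s=\log\frac{1-\lambda_q}{\lambda_q}\big/\log\frac{1-\lambda_t}{\lambda_t}\in(0,1)$.
The right side is then convex in $\lambda$ and stationary at $\lambda=\lambda_t$, where it equals $D$.
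So $L^*=G_A=D$, and the lower bound on $G_0$ is Theorem~\ref{thm:zero}.
\hfill\IEEEQED

\subsection{Code construction and analysis for Theorem~\ref{thm:late}}\label{app:late}
Group the channel uses into consecutive blocks of $d$.
Under an attack of delay $d$, each forged block depends only on earlier observed blocks.
It therefore suffices to treat $d=1$, apply the result to $t^{\otimes d}$, and divide all rates by $d$.
Missing block-lengths are filled by appending a bounded number of idle symbols that Bob ignores.
We let Gr{\'i}ma observe the inputs exactly, since he can then simulate $q$.
By fixing his private randomness, we may take him to be deterministic.

In part (a), put $X'=X$ and $Y'=Y$.
In both parts, let
\[
H_0=H(X,X'),\qquad H_1=H(X|Y'),\qquad \ell(x^N,y^N)=-\sum_{i=1}^N\log p_{X|Y'}(x_i|y_i),
\]
where $p_{X|Y'}(\cdot|y)=0$ if $y$ has probability zero.
The delay enters only through the following count.

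\begin{lemma}\label{lem:count}
Let $g:\mcf{X}^N\to\mcf{Y}^N$ be such that the $i$th symbol of $g(x^N)$ depends only on $x^{i-1}$.
Then at most $2^b$ sequences $x^N$ satisfy $\ell(x^N,g(x^N))\leq b$.
\end{lemma}
\begin{IEEEproof}
Summing over $x_N$, then $x_{N-1}$, and so on, gives $\sum_{x^N}\prod_ip_{X|Y'}(x_i|g_i(x^{i-1}))\leq1$.
Each sequence in question contributes at least $2^{-b}$.
\end{IEEEproof}

Part (a) follows at once.
Let $N=\lfloor sn\rfloor$, and let the key be $N$ independent copies $x^N$ of $X$.
Alice sends $x^N$ uncoded, and then sends the message with a capacity-achieving code.
Bob accepts the decoded message if his first $N$ symbols satisfy $\ell(x^N,y^N)\leq N(H_1+\delta)$.
The law of large numbers gives $\varepsilon\to0$.
By Lemma~\ref{lem:count}, at most $2^{N(H_1+\delta)}$ of the $2^{NH(X)}$ keys accept a forgery, so $\omega\leq2^{-N(I(X;Y)-\delta)}$.
Letting $\delta\to0$ proves (a).
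The rest of this appendix proves (b).

\subsubsection{Code Construction}
Fix $\delta$ with $0<3\delta<H_0-H_1$.
Let $\bar\ell(x^N,x'^N)$ be the mean of $\ell(x^N,Y^N)$ when $Y^N$ is the output of $t^{\otimes N}$ on input $x'^N$.
Call a pair $(x^N,x'^N)$ \emph{regular} if
\[
0<p_{XX'}^{\otimes N}(x^N,x'^N)\leq2^{-N(H_0-\delta)}\qquad\text{and}\qquad\bar\ell(x^N,x'^N)\leq N(H_1+\delta).
\]
All the logarithms involved are bounded on the support of $(X,X',Y')$.
Hoeffding's inequality therefore gives a constant $\zeta>0$ with two properties:
\begin{enumerate}
\item[(i)] a pair drawn from $p_{XX'}^{\otimes N}$ is regular except with probability at most $2\cdot2^{-3\zeta N}$;
\item[(ii)] if $(x^N,x'^N)$ is regular and $x'^N$ is sent, then $\Pr\big(\ell(x^N,Y^N)>N(H_1+2\delta)\big)\leq2^{-3\zeta N}$.
\end{enumerate}
Set $\abs{\mcf{M}}=\lfloor2^{\zeta N}\rfloor$ and $\abs{\mcf{K}}=\lceil2^{N(H_0-\delta)}\rceil$.

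\noindent\textbf{Random codebook generation:}
A \emph{table} assigns a tag $x^N(m)$ to every message.
To draw one, first draw $V^N$ i.i.d., and then draw the tags independently from $p_{X|V}^{\otimes N}(\cdot|V^N)$.
Call the table \emph{good} if $(x^N(m),x^N(m'))$ is regular for all $m\neq m'$.
By (i), a table is good with probability at least $1/2$ for large $N$.
Independently for each key $k$, draw a table $x_k^N(\cdot)$ conditioned on being good.

Fix $m\neq m'$ and a pair $(x^N,x'^N)$.
A given key assigns these two tags to $m$ and $m'$ with probability at most $2\cdot2^{-N(H_0-\delta)}$.
The number of such keys is thus binomial with mean at most $4$, and it reaches $N$ with probability at most $4^N/N!$.
There are only exponentially many choices of $(m,m',x^N,x'^N)$.
For large $N$ we can therefore fix good tables such that
\begin{equation}\label{eq:mult}
\abs{\{k: x_k^N(m)=x^N,\ x_k^N(m')=x'^N\}}<N\qquad\text{for all }m\neq m'\text{ and all }x^N,x'^N .
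\end{equation}

\noindent\textbf{Encoder:}
Alice first sends $x_k^N(m)$ uncoded.
She then sends the pair $(m,x_k^N(m))$ using a deterministic channel code of length $\lceil\beta N\rceil$ and vanishing maximal error.
Here $\beta$ is a constant with $\beta C>\zeta+\log\abs{\mcf{X}}$, and the channel code does not depend on the key.

\noindent\textbf{Decoder:}
Bob receives $y^N$ in the first part and decodes a pair $(m',x'^N)$ from the second.
He outputs $m'$ if
\begin{equation}\label{eq:test}
x'^N=x_k^N(m')\qquad\text{and}\qquad\ell\big(x_k^N(j),y^N\big)\leq N(H_1+2\delta)\quad\text{for every }j\in\mcf{M}\setminus\{m'\}.
\end{equation}
Otherwise he outputs $\mathbf{!}$.
Note that $y^N$ is tested against the tags of all the \emph{other} messages.
During a substitution, one of these is the tag that Alice is actually sending.

\subsubsection{Message error analysis}
Every table is good.
By (ii) and the union bound, $\varepsilon$ is at most the error of the channel code plus $\abs{\mcf{M}}2^{-3\zeta N}$.
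This tends to zero.

\subsubsection{Type I error analysis}
Fix Alice's message $m$.
Her whole transmission is a function of her tag $x^N=x_k^N(m)$.
So are Gr{\'i}ma's first $N$ symbols $g(x^N)$ and the pair $(m',x'^N)$ that Bob decodes.
The map $g$ satisfies the hypothesis of Lemma~\ref{lem:count}.

Suppose that the attack succeeds, so that $m'\neq m$.
The test~\eqref{eq:test} with $j=m$ forces $\ell(x^N,g(x^N))\leq N(H_1+2\delta)$.
By Lemma~\ref{lem:count}, at most $2^{N(H_1+2\delta)}$ tags $x^N$ have this property.
For each of them, success also requires $x_k^N(m')=x'^N$, which leaves fewer than $N$ keys by~\eqref{eq:mult}.
Hence
\[
\omega\leq N\,2^{N(H_1+2\delta)}/\abs{\mcf{K}}\leq N\,2^{-N(H_0-H_1-3\delta)} .
\]
The triple $(\zeta,\ H_0-H_1-3\delta,\ H_0-\delta)/(1+\beta)$ is therefore achievable.
Its ratio $\alpha/\kappa$ exceeds $\rho$ once $\delta$ is small enough, which proves (b).
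\hfill\IEEEQED

\subsection{Code construction and analysis for Theorem~\ref{thm:zero}}\label{app:zero}
Fix $0<S<L^*$, $0<R<C$, $0<u<1$, $\delta>0$ and a positive integer $J$.

\subsubsection{Code Construction}~\\
\noindent\textbf{Key Establishment:}
The key consists of $N$ uniform bits $k_1,\dots,k_N$.

\noindent\textbf{Random codebook generation:}
Each message $m$ has a public schedule $\tau_m:\{1,\dots,N\}\to\{0,1,\dots,J\}$.
All values are drawn independently.
Each is $0$ with probability $u$, and is $j$ with probability $(1-u)/J$ for $1\leq j\leq J$.
For $m\neq m'$, define the \emph{exposed} set
\[
\mcf{E}(m,m')=\{i: 1\leq\tau_m(i)\leq\tau_{m'}(i)\}.
\]
An index is exposed with probability $(1-u)^2(J+1)/(2J)$.
By Hoeffding's inequality and the union bound, there is $\zeta\in(0,\delta)$ such that, for large $N$, we can fix $\abs{\mcf{M}}=\lfloor2^{\zeta N}\rfloor$ schedules with
\begin{equation}\label{eq:sched}
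\abs{\tau_m^{-1}(0)}\leq(u+\delta)N,\qquad
\abs{\tau_m^{-1}(j)}\leq\frac{(1-u+\delta)N}{J},\qquad
\abs{\mcf{E}(m,m')}\leq\Big((1-u)^2\frac{J+1}{2J}+\delta\Big)N
\end{equation}
for all $m\neq m'$ and $1\leq j\leq J$.

\noindent\textbf{Encoder:}
Alice sends a header followed by segments $0,1,\dots,J$, all of fixed lengths.
The header carries $m$.
Segment $j$ carries the bits $k_i$ with $\tau_m(i)=j$, in order of $i$, padded with zeros to the largest size that~\eqref{eq:sched} allows.
Segment $0$ uses the code of Lemma~\ref{lem:hide} at rate $S$.
The header and the other segments use deterministic channel codes of rate $R$ and vanishing maximal error.
All component decoders are taken to be deterministic.
The total length satisfies
\begin{equation}\label{eq:length}
\frac nN\to\frac{u+\delta}{S}+\frac{1-u+\delta+\zeta}{R}.
\end{equation}
Other block-lengths are again reached by appending idle symbols.

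\noindent\textbf{Decoder:}
Bob decodes $m'$ from the header and decodes each segment separately.
He outputs $m'$ if every segment carries the key bits that $\tau_{m'}$ prescribes.
Otherwise he outputs $\mathbf{!}$.

\subsubsection{Message error analysis}
There are $J+2$ component codes, each with vanishing maximal error, so $\varepsilon\to0$.

\subsubsection{Type I error analysis}
We strengthen Gr{\'i}ma as follows.
He receives $m$ at the outset.
He receives his whole observation $z$ of segment $0$ at the start of that segment.
For $j\geq1$, he receives the bits in Alice's segment $j$ at the start of segment $j$.
With this information he can simulate any attack of delay zero, and we may again take him to be deterministic.
The decoded header $m'$ is then a function of $m$.
Fix $m$ and assume $m'\neq m$, since otherwise the attack fails.

For fixed $z$, let $\mcf{F}(z)$ be the set of keys for which Bob accepts.
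We claim that a key in $\mcf{F}(z)$ is determined by its exposed bits.
Let $k,\tilde k\in\mcf{F}(z)$ agree on $\mcf{E}(m,m')$.
We show by induction on $j=0,\dots,J$ that they agree on $\tau_{m'}^{-1}(j)$.

Consider an index $i$ with $1\leq\tau_m(i)\leq j$.
Either it is exposed, or $\tau_{m'}(i)<\tau_m(i)\leq j$ and the induction hypothesis applies.
In both cases $k_i=\tilde k_i$.
Gr{\'i}ma's view at the start of segment $j$ is thus the same under the two keys, and he sends the same segment $j$.
Bob accepts it under both, so $k$ and $\tilde k$ agree on $\tau_{m'}^{-1}(j)$.
This proves the claim, and so $\abs{\mcf{F}(z)}\leq2^{\abs{\mcf{E}(m,m')}}$.

Let $s_m(k)$ be the content of Alice's segment $0$.
Given $m$, the attack succeeds with probability
\[
\sum_z\sum_{k\in\mcf{F}(z)}2^{-N}p\big(z|s_m(k)\big)\leq2^{\abs{\mcf{E}(m,m')}-N}\sum_z\max_sp(z|s)\leq2^{\abs{\mcf{E}(m,m')}-N+o(N)},
\]
by Lemma~\ref{lem:hide}.
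With~\eqref{eq:sched}, this gives
\[
2\log\frac1\omega-\log\abs{\mcf{K}}\geq N\Big(1-(1-u)^2\frac{J+1}{J}-2\delta\Big)-o(N).
\]
The message rate is positive for every choice of the parameters.
Divide by $n$ using~\eqref{eq:length}, and let $\delta\to0$, $J\to\infty$, $S\to L^*$ and $R\to C$.
We obtain
\[
G_0\geq\frac{u(2-u)}{u/L^*+(1-u)/C}=L^*\,\frac{u(2-u)}{u+(1-u)\gamma},
\]
which extends to $u=1$ by continuity.

Finally, put $a=\sqrt\gamma$, $b=\sqrt{2-\gamma}$ and $u=2a/(a+b)\in(0,1]$.
Then $u(2-u)=4ab/(a+b)^2$ and $u+(1-u)\gamma=ab$.
The last fraction equals $4/(a+b)^2=2/(1+ab)$, which is~\eqref{eq:zero}.
\hfill\IEEEQED

\end{document}
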